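\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The de la Garza Phenomenon in Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In normal polynomial regression with $p$ parameters, de la Garza's
reduction to $p$ support points loses nothing: data from the reduced design
can be turned into data from the original one. The known extensions to
nonlinear models only compare Fisher information at one guessed parameter
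value. We prove a version of the stronger statement for nonlinear regression
in one variable, with an analytic mean and normal errors of known variance.
Suppose that $p$ design points identify the parameter, and that a Chebyshev
condition of Yang--Stufken type holds which is strict except in certain
linear parameters. Then any design with $n$ runs can be replaced by a
two-stage design with $n+r$ runs and few support points, whose data
reproduce those of the original design within $Ce^{-cr}$ in total variation,
uniformly over a given compact parameter set. The constants depend neither
on $n$ nor on the design. Each stage has at most $p$ points for the Emax,
exponential, log-linear and four-parameter logistic models, among others.
For the Emax model one stage is not enough, and the exponential rate is best
possible when the intercept has a wide range. Without any Chebyshev
condition, the same bound holds with a bounded number of points for every
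identifiable analytic model in which no nonzero positive semidefinite form
in the gradient is constant.
\end{abstract}

\section{Introduction}

Few results simplify the planning of an experiment as much as that of de la
Garza (1954). For a polynomial with $p$ coefficients, every design is
matched or beaten, in the Loewner ordering of information matrices, by a
design with $p$ support points. If the errors are normal with known
variance, this has a strong meaning, because Loewner domination is then the
same as Blackwell sufficiency (Hansen and Torgersen, 1974). At the price of
at most $p$ runs for rounding, the experimenter can use the $p$-point design
and afterwards manufacture data with exactly the distribution that the other
design would have produced. This works for every sample size and requires no
knowledge of the parameter.

Yang (2010), building on Yang and Stufken (2009), asked whether nonlinear
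models behave in the same way, and gave a checkable condition under which
$p$ points suffice for Loewner domination. Dette and Melas (2011) and Dette
and Schorning (2013) explained the condition through Chebyshev systems and
principal representations. Yang and Stufken (2012) extended it by improving
a whole block of the information matrix. Hu, Yang, and Stufken (2015) used
it to compute optimal designs, and Dette, Liu, and Yue (2020) considered
several factors.

These results compare information matrices at one parameter value. In a
nonlinear model this falls short of de la Garza's theorem in two ways.
First, the better design depends on the unknown parameter. Second, Fisher
information describes an experiment only to first order in large samples. It
does not determine bias, coverage probabilities, or the power of a test
against a fixed alternative.

What, then, is really lost by using so few points in a nonlinear model? The
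purpose of this paper is to show that, for a large class of models, a number
of runs that does not grow with the experiment makes up for the loss. We
consider normal errors with known variance and an analytic mean function,
under Assumptions (A1)--(A4) of Section 3. The main result, Theorem
\ref{two}, replaces any design with $n$ runs by a two-stage design with
$n+r$ runs. A randomization that does not involve the parameter turns its
data into those of the original design, with total variation error at most
\[
Ce^{-cr}
\]
on a given compact parameter set. The constants are the same for all $n$ and
all designs. Thus every estimator, test or confidence set based on the
original design has a counterpart with the same distribution up to this
error. Accuracy $\delta$ costs $O(\log(1/\delta))$ runs, and in particular
$O(\log n)$ runs give an error below any fixed power of $1/n$. For all the
nonlinear normal models of Yang (2010), on design intervals where they are
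analytic, each stage needs only $p$ points.

Three further results complete the picture. When the Chebyshev condition is
strict in all parameters, as for the Michaelis--Menten and sigmoid Emax
models, a single stage works on a fixed neighborhood of a guessed value
(Theorem \ref{one}). The Chebyshev condition can be replaced by a mild
nondegeneracy condition, at the price of a larger but still bounded number
of points (Theorem \ref{general}). Finally, the local de la Garza phenomenon
is necessary for our conclusion, and in general neither the number of stages
nor the exponential rate can be improved (Theorem \ref{lower}).

Our measure of error is Le Cam's deficiency (Le Cam, 1986; Torgersen, 1991).
Asymptotic normality is the classical way to show that a deficiency tends to
zero. Helgeland (1982) and Mammen (1986) studied the value of additional
observations from the same experiment, and Mu, Pomatto, Strack, and Tamuz
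(2021) characterized large-sample sufficiency for generic experiments with
two parameter values. We know of no earlier bound for nonlinear designs that
is exponential in the number of added runs and uniform in $n$. Our proof
combines principal representations with a simulation theorem of Nacu and
Peres (2005).

Section 2 describes the strategy. Section 3 contains the main results, and
Section 4 verifies their assumptions for specific models. A short discussion
follows in Section 5. The probabilistic lemmas and the lower bounds are
proved in the Appendix.

\section{The strategy}

A run at $x\in[A,B]$ yields
\begin{equation}
Y=\eta(x,\theta)+\varepsilon, \label{model}
\end{equation}
where $\theta\in\R^p$ and the errors are independent $N(0,1)$. Any known
constant variance can be absorbed into $\eta$. Write
$f=\partial\eta/\partial\theta$. We identify an exact design with $n$ runs
with the measure $\xi=\sum_{i=1}^n\delta_{x_i}$, so that its information
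matrix is $\int ff^Td\xi$. In a two-stage design, the second stage is chosen
after the first has been observed, possibly with the help of random numbers.
In a sequential design each run may be chosen in this way.

\begin{Definition}
An experiment \emph{reproduces} another \emph{within $\delta$ on $\Theta$}
if some Markov kernel, not depending on $\theta$, transforms the data of the
first into data whose law is within total variation distance $\delta$ of the
law of the second, for every $\theta\in\Theta$.
\end{Definition}

It is helpful to forget at first that the mean function belongs to a
parametric family. For a quadratic form $Q(h)=|Sh|^2$ on a finite
dimensional vector space, let $\cE(Q)$ be the experiment of observing
$N(Sh,I)$, with $h$ unknown. If $Q\le Q'=|S'\cdot|^2$, then $S=MS'$ with
$\|M\|\le1$. Applying $M$ and adding independent $N(0,I-MM^T)$ noise
converts $\cE(Q')$ exactly into $\cE(Q)$. In particular, $\cE(Q)$ depends
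only on $Q$, and $\cE(Q_1+Q_2)$ is equivalent to independent copies of
$\cE(Q_1)$ and $\cE(Q_2)$. A design $\xi$ corresponds to
$Q(h)=\int h^2d\xi$ with $h=\eta(\cdot,\theta)$.

Let $Q$ belong to the given design and $Q'$ to a design with few points.
Loewner domination says that $Q\le Q'$ on the tangent space $T$ spanned by
the components of $f$. We look instead for an inequality
\begin{equation}
Q(h)+|Vh|^2\le Q'(h)+|Rh|^2 \label{key}
\end{equation}
that holds for \emph{all} smooth $h$. Here $Vh$ measures the component of
$h$ in $T$, and $Rh$ measures the component orthogonal to $T$. The new
design has a surplus of information along the model and a deficit across it.
On the model, the transverse component is a small analytic function of the
tangential one, so the surplus can be spent on simulating what is missing.
The part that $Q$ and $Q'$ have in common is transferred exactly. This is
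why $n$ does not enter the error.

\begin{Lemma}\label{core}
There are $\epsilon_0,c_0>0$, depending only on $p$, with the following
property. Let $Q,Q'$ be nonnegative quadratic forms on a finite dimensional
real space $H$, and let $V:H\to\R^p$ and $R:H\to\R^N$ be linear maps
satisfying (\ref{key}). Let $u\mapsto h(u)$ be holomorphic from the unit
ball of $\C^p$ to the complexification of $H$, and real for real $u$.
Suppose that, for some $\rho>0$,
\begin{equation}
|Vh(u)-\rho u|\le\epsilon_0\rho,\qquad |Rh(u)|\le\epsilon_0\rho
\qquad(|u|<1). \label{small}
\end{equation}
Then $\cE(Q')$ reproduces $\cE(Q)$ within $e^{1-c_0\rho^2}$ on
$\{h(u):u\in\R^p,\ |u|\le\epsilon_0\}$.
\end{Lemma}

The proof is in the Appendix. To use the lemma for every design, we need the
surplus and the deficit to be governed by one and the same quantity, however
the runs are clustered. We also need a first stage whose runs are not
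wasted. Chebyshev systems provide both.

\section{The approach}

Smooth functions $\Psi_0=1,\Psi_1,\ldots,\Psi_{k-1}$ form an \emph{extended
Chebyshev system} on $[A,B]$ if no nontrivial linear combination has $k$
zeros, counted with multiplicity. Let $U$ be their span. Given a sign
$\varsigma=\pm1$, let
\[
\cL=\varsigma\,\frac{d^k}{dx^k}+\text{terms of lower order}
\]
be the linear differential operator with null space $U$, and put
\begin{equation}
s=\begin{cases}(k+1)/2,& k\text{ odd},\\ k/2+1,& k\text{ even},\
\varsigma=1,\\ k/2,& k\text{ even},\ \varsigma=-1.\end{cases}\label{s}
\end{equation}

Let $O\subset\R^p$ be open and connected. Write $\theta=(\beta,\gamma)$ with
$\beta\in\R^{p_0}$, $0\le p_0<p$, and split $f$ into $f_\beta$ and
$f_\gamma$ accordingly.

\medskip
\noindent\textbf{Assumptions.}
\begin{itemize}
\item[(A1)] $\eta$ is real analytic on a neighborhood of $[A,B]\times O$.
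\item[(A2)] $\eta$ is affine in $\beta$, and the span $T$ of the components
of $f(\cdot,\theta)$ depends only on $\gamma$.
\item[(A3)] There are a sign $\varsigma$ and an extended Chebyshev system as
above, depending smoothly on $\gamma$, such that on $[A,B]\times O$
\[
\cL(ff^T)=\begin{pmatrix}0&0\\0&D(x,\theta)\end{pmatrix},
\]
where $D$ is positive definite of order $p-p_0$.
\item[(A4)] For some points $\bar x_1,\ldots,\bar x_p\in[A,B]$, the map
$\mu(\theta)=(\eta(\bar x_j,\theta))_{j\le p}$ is one-to-one on $O$ and has
a nonsingular Jacobian.
\end{itemize}

Assumption (A3) is the kind of condition used by Yang and Stufken (2012,
Theorem 2), and $s$ is the number of support points that they and Yang
(2010) obtain. Assumption (A2) concerns the parameters outside the improved
block, and is void if $p_0=0$. Section 4 shows how to pass from the
condition of Yang (2010) to (A3).

Below, $c$ and $C$ are positive constants that may change from line to line.
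They are uniform over compact sets of parameter values, and never depend on
$n$, $r$ or the design. The mass of a measure $\xi$ is $|\xi|$.

\subsection{Algebra results}

For $z\in[A,B]^k$ let $P_z(x)=\prod_{i=1}^k(x-z_i)$. Define
\[
\cZ=\{z:\varsigma P_z\le0\text{ on }[A,B]\},\qquad
G(\xi)=\min_{z\in\cZ}\int|P_z|\,d\xi .
\]
The number $G(\xi)$ measures how far $\xi$ is from being already reduced. It
does not depend on the parameter.

\begin{Lemma}\label{gap}
For every finite measure $\xi$ on $[A,B]$ there are a measure $\xi^*$ with
at most $s$ support points and a number $\Gamma(\xi)\ge0$ such that
\begin{equation}
\Gamma(\xi)\min\cL\phi\le\int\phi\,d(\xi^*-\xi)\le\Gamma(\xi)\max\cL\phi
\qquad(\phi\in C^k[A,B]). \label{peano}
\end{equation}
The measure $\xi^*$ depends only on the moments $\int\Psi_l\,d\xi$, $l<k$.
Moreover, $\Gamma$ is nondecreasing in $\xi$, and
$cG(\xi)\le\Gamma(\xi)\le CG(\xi)$.
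\end{Lemma}

\begin{proof}
The index of a measure is the number of its support points, with end points
counted as $1/2$. A boundary point of the moment cone of $U$ has a unique
representing measure, and its index is below $k/2$. An interior point has
exactly two representing measures of index $k/2$: the upper one, which
charges $B$, and the lower one, which does not (Karlin and Studden, 1966,
Chapter II). In the boundary case take $\xi^*=\xi$. Otherwise take the upper
representation if $\varsigma=1$ and the lower one if $\varsigma=-1$. Then
$\xi^*$ has at most $s$ points. List its interior points twice and its end
points once. If there are fewer than $k$ entries, add copies of $A$ and at
most one copy of $B$ to get the required sign. This gives $z^*\in\cZ$ whose
entries include the support of $\xi^*$.

For $z\in[A,B]^k$, let $\phi_z$ be $\phi$ minus its Hermite interpolant from
$U$ at $z$. Then
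\[
\phi_z(x)=\varsigma P_z(x)\,q(x,z),
\]
where $\varsigma q$ is the divided difference of $\phi_z$ at
$z_1,\ldots,z_k,x$. It is continuous in $(x,z)$. Suppose that $\cL\phi>0$.
By the generalized Rolle theorem (P\'olya, 1922; Coppel, 1971, Chapter 3), a
function with $k+1$ zeros is mapped by $\cL$ to a function with a zero.
Hence $q$ never vanishes. When all its arguments coincide, $q=\cL\phi/k!$,
so $q>0$ everywhere. Thus $\phi_z\le0$ for $z\in\cZ$, and
$\int\phi\,d(\xi^*-\xi)=-\int\phi_{z^*}d\xi\ge0$.

Choose $\Omega$ with $\cL\Omega=1$ and put
$\Gamma(\xi)=\int\Omega\,d(\xi^*-\xi)$. By adding a small multiple of
$\Omega$, the last inequality extends to $\cL\phi\ge0$. Applying it to
$\phi-\Omega\min\cL\phi$ and $\Omega\max\cL\phi-\phi$ gives (\ref{peano}).
For $z\in\cZ$ we have $\Gamma(\xi)=\int|\Omega_z|\,d(\xi-\xi^*)$, and
$\int|\Omega_{z^*}|\,d\xi^*=0$. Therefore
\[
\Gamma(\xi)=\min_{z\in\cZ}\int|\Omega_z|\,d\xi .
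\]
This proves monotonicity. The comparison with $G$ follows because the
function $q$ belonging to $\Omega$ is positive and continuous in
$(x,z,\gamma)$.
\end{proof}

The next lemma shows that a prescribed design, of size proportional to
$\Gamma(\xi)$, can be included at no cost in runs.

\begin{Lemma}\label{free}
There is $c>0$ such that, if $0<\kappa\le1/2$ and $\pi$ is a measure with
$|\pi|\le c\kappa\Gamma(\xi)$, then some measure $\nu$ with at most $s$
support points satisfies
\begin{equation}
\Big|\int\phi\,d(\pi+\nu-\xi^*)\Big|\le2\kappa\Gamma(\xi)\|\cL\phi\|_\infty
\qquad(\phi\in C^k[A,B]). \label{near}
\end{equation}
In particular, $|\pi|+|\nu|=|\xi|$.
\end{Lemma}

\begin{proof}
Consider the cone of nonnegative functions in $W=U+\R\Omega$. If a member
$w$ has fewer than $k$ zeros, the elements of $W$ sharing these zeros form a
space of dimension at least two, and each is bounded in absolute value by a
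multiple of $w$. So $w$ is not extreme. A nonzero member with $k$ zeros does
not lie in $U$, so it is a multiple of some $\Omega_z$. Hence the cone is
generated by those functions $\pm\Omega_z$, $z\in[A,B]^k$, that are
nonnegative.

If $w=-\Omega_z\ge0$, then $\int w\,d\xi\ge\Gamma(\xi)$. If
$w=\Omega_z\ge0$, then $\int w\,d\xi^*\ge\Gamma(\xi)$. Put
$\bar\xi=\kappa\xi+(1-\kappa)\xi^*$ and take
$c\le1/\max_{x,z}|\Omega_z(x)|$. In both cases
$\int w\,d\bar\xi\ge\kappa\Gamma(\xi)\ge\int w\,d\pi$. Thus $\bar\xi-\pi$ is
a positive functional on $W$. Since $1\in W$, it is represented on $W$ by a
nonnegative measure $\zeta$.

We have $(\zeta+\pi)^*=\xi^*$ and
$\Gamma(\zeta)\le\Gamma(\zeta+\pi)=\kappa\Gamma(\xi)$. Take $\nu=\zeta^*$.
Then
\[
\pi+\nu-\xi^*=(\zeta^*-\zeta)-\{(\zeta+\pi)^*-(\zeta+\pi)\},
\]
and two applications of (\ref{peano}) give (\ref{near}).
\end{proof}

Let $\|\cdot\|$ be the norm of the Sobolev space $H^{k+1}[A,B]$, a Hilbert
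space that embeds in $C^k[A,B]$. Fix a parameter value
$\theta^0=(\beta^0,\gamma^0)$, evaluate $f$, $T$ and $\cL$ there, and write
each function $h$ in this space as
\begin{equation}
h=a^Tf_\beta+b^Tf_\gamma+e,\qquad e\perp T. \label{abe}
\end{equation}

\begin{Lemma}\label{quad}
Suppose that (A3) holds at $\theta^0$ and that the components of $f$ are
linearly independent. There is $c_1>0$ with the following property. Let
$\xi$ be a finite measure, $r\ge1$ and $m=r+G(\xi)$. For each measure $\pi$
with $|\pi|\le c_1m$ there is a measure $\nu$ with at most $s$ support
points, depending on $\theta^0$ only through $\gamma^0$, such that
$|\pi|+|\nu|=|\xi|+r$ and, for all $h$,
\begin{equation}
\int h^2d(\pi+\nu-\xi)\ge c\,(r|a|^2+m|b|^2)-Cm\,(|a|+\|e\|)\|e\|.
\label{quadineq}
\end{equation}
\end{Lemma}

\begin{proof}
Let $\lambda$ be the uniform probability measure on $[A,B]$ and put
$\xi_+=\xi+r\lambda$. We have
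$G(\xi)+rG(\lambda)\le G(\xi_+)\le G(\xi)+r(B-A)^k$ and $G(\lambda)>0$. So
$cm\le\Gamma(\xi_+)\le Cm$.

Let the eigenvalues of $D$ lie in $[d_1,d_2]$, with $d_1>0$. Apply Lemma
\ref{free} to $\xi_+$ with $\kappa=d_1/(4d_2)$, and put
$\Lambda=\pi+\nu-\xi_+$. By (A3), $\cL((h-e)^2)=b^TDb$. Hence (\ref{peano})
and (\ref{near}) give
\begin{align*}
\int(h-e)^2d\Lambda&\ge\tfrac12d_1\Gamma(\xi_+)|b|^2,\\
\Big|\int\{2(h-e)e+e^2\}\,d\Lambda\Big|&\le Cm\,(|a|+|b|+\|e\|)\|e\|.
\end{align*}
Also $r\int h^2d\lambda\ge cr|a|^2-Cr\|e\|^2$. Combine these three
estimates, use $r\le m$, and absorb the term $m|b|\,\|e\|$.
\end{proof}

\begin{Remark}\label{recipe}
The measure $\nu$ is explicit. It is the representation chosen in Lemma
\ref{gap} for the moments $\int\Psi_l\,d(\xi+r\lambda-\pi)$, $l<k$. This is
the same kind of moment problem as in Yang (2010).
\end{Remark}

\subsection{The main tools}

Two remarks apply to the proofs below. First, by (A1), the map
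$\theta\mapsto\eta(\cdot,\theta)$ extends to a bounded holomorphic map from
a complex neighborhood of any compact subset of $O$ into the complexified
Sobolev space. Second, when we apply Lemma \ref{core}, we take for $H$ the
span of $T$ and of the representers of evaluation at the finitely many
design points involved, and we project $h(u)$ orthogonally onto $H$. The
projection changes neither $a$, $b$ nor the values at the design points, and
it does not increase $\|e\|$.

We begin with the case in which no adaptation is needed.

\begin{Theorem}\label{one}
Assume (A1), and suppose that (A3) holds with $p_0=0$ at one point
$\theta^0\in O$. There are a ball $\Theta$ centered at $\theta^0$ and
constants $C,c>0$ with the following property. For all $n\ge1$ and $r>s$,
every exact design $\xi$ with $n$ runs is reproduced within
$C\exp\{-c(r+G(\xi))\}$ on $\Theta$ by an exact design with at most $n+r$
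runs and at most $s$ support points.
\end{Theorem}

\begin{proof}
Since $D$ is positive definite, the components of $f$ are linearly
independent. Apply Lemma \ref{quad} with $\pi=0$ and with $r-s$ in place of
$r$. Rounding up the weights of $\nu$ gives a design with at most $n+r$
runs. As $a$ is absent, (\ref{quadineq}) gives (\ref{key}) with
$Vh=c_2\sqrt m\,b$ and $Rh=C_2\sqrt m\,e$.

For a small constant $t>0$, put
$h(u)=\eta(\cdot,\theta^0+tu)-\eta(\cdot,\theta^0)$. For complex $|u|<1$ we
have $b=tu+O(t^2)$ and $\|e\|=O(t^2)$. So (\ref{small}) holds with
$\rho=c_2t\sqrt m$ once $t$ is small, and the choice of $t$ does not depend
on $m$. Lemma \ref{core} gives the conclusion on the ball of radius
$\epsilon_0t$.
\end{proof}

The main theorem allows linear parameters such as an intercept, and it needs
no guess of $\theta$.

\begin{Theorem}\label{two}
Assume (A1)--(A4). Let $\Theta\subset O$ be compact and let $0<\alpha<1$.
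There are constants $C,c>0$ with the following property. For all $n,r\ge1$,
every exact design with $n$ runs is reproduced within $Ce^{-cr}$ on $\Theta$
by a two-stage design with at most $n+r$ runs. The first stage has at most
$\alpha(n+r)$ runs, all at $\bar x_1,\ldots,\bar x_p$. The second stage has
at most $s$ support points.
\end{Theorem}

\begin{proof}
By increasing $C$ we may assume that $r$ is large, and we may allow
$n+r+p+s$ runs. Let $\Theta_1\subset O$ be a compact neighborhood of
$\Theta$, and let $\xi$ be the given design. Put
\[
m=r+G(\xi),\qquad\tau=\sqrt{r/m}\le1 .
\]
We use two small constants, $\epsilon$ and $t$, chosen in this order. For a
function $h$, write $\bar h=(h(\bar x_1),\ldots,h(\bar x_p))^T$. If $p_0=0$,
everything that refers to $\beta$ is to be omitted.

\emph{Step 1: the design.} Let $\pi=\epsilon m\sum_j\delta_{\bar x_j}$. The
first stage takes $\lceil\epsilon m\rceil$ runs at each $\bar x_j$. Since
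$m\le C(n+r)$, it has at most $\alpha(n+r)$ runs if $\epsilon$ is small. As
in Section 2, its data can be converted into independent vectors
\[
Z_1\sim N(\mu(\theta),I/r_1),\quad Z_2\sim N(\mu(\theta),I/m_2),
\qquad r_1=\epsilon r/4,\quad m_2=\epsilon m-r_1 .
\]
If one of them is outside $\mu(\Theta_1)$, stop and return arbitrary data.
Otherwise put $(\tilde\beta,\tilde\gamma)=\mu^{-1}(Z_1)$,
$(\hat\beta,\hat\gamma)=\mu^{-1}(Z_2)$ and
$\theta^0=(\tilde\beta,\hat\gamma)$. Stop also if $\theta^0\notin\Theta_1$.
The second stage is the measure $\nu$ of Lemma \ref{quad} at $\theta^0$,
with its weights rounded up. There are at most $n+r+p+s$ runs in all. The
measure $\nu$ and the kernels used below are Borel functions of $\theta^0$.

By (A4), $\mu(\Theta_1)$ is a neighborhood of $\mu(\Theta)$ on which
$\mu^{-1}$ is Lipschitz. Both $r_1$ and $m_2\tau^2$ are at least
$\epsilon r/4$. Hence, for $\theta\in\Theta$ and small $t$, with probability
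at least $1-Ce^{-cr}$ we do not stop and
\begin{equation}
|\tilde\beta-\beta|\le\epsilon_0t/2,\qquad
|\hat\gamma-\gamma|\le\epsilon_0t\tau/2 . \label{good}
\end{equation}
From now on we condition on $Z_1$, on $Z_2\in\mu(\Theta_1)$ and on
$\hat\gamma$, and we assume (\ref{good}). We do not condition on
$\hat\beta$.

\emph{Step 2: reusing the first stage.} The first stage may be much larger
than $r$, so its information on $\beta$ has to be recovered. By (A2),
$\beta\mapsto\mu(\beta,\hat\gamma)$ parametrizes part of an affine subspace
of $\R^p$. Let the columns of $E$ be an orthonormal basis of its direction,
and put $X=E^TZ_2$. Given $\hat\gamma$, the vector $X$ is an invertible
affine function of $\hat\beta$, and $(I-EE^T)Z_2$ is fixed. The Jacobian
determinant of $\mu$ is a polynomial in $\beta$ of degree at most $p$, and
it has constant sign on $O$. So the conditional density of $X$ is
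proportional to
\[
1_{\mathcal D}(x)\,w(x)\exp\{-m_2|x-E^T\mu(\theta)|^2/2\}.
\]
Here $\mathcal D$ is the image of the slice of $\Theta_1$ at $\hat\gamma$,
and $w$ is a polynomial with bounded coefficients that is bounded away from
zero on $\mathcal D$. Neither depends on $\theta$. If $t$ is small,
(\ref{good}) implies that $\mathcal D$ contains a ball of fixed radius
around $E^T\mu(\theta)$. By Proposition \ref{hermite} in the Appendix, $X$
can be converted into $N(E^T\mu(\theta),I/(m_2-r_1))$ with error at most
$Ce^{-cr}$.

The second-stage data are conditionally independent of $X$. Up to this
error, we therefore hold the experiment $\cE(Q')$, where
\[
Q'(h)=\int h^2d\nu+(\epsilon m-2r_1)|E^T\bar h|^2 .
\]
By subtracting a known function from all data, we may take
$h=\eta(\cdot,\theta)-\eta(\cdot,\theta^0)$.

\emph{Step 3: the inequality.} The matrix $I-EE^T$ annihilates the
contribution of $f_\beta$ to $\bar h$. So, for every $h$ written as in
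(\ref{abe}),
\[
\int h^2d(\pi+\nu)-Q'(h)=\epsilon m|(I-EE^T)\bar h|^2+2r_1|E^T\bar h|^2
\le C\epsilon\,(r|a|^2+m|b|^2+m\|e\|^2),
\]
where $C$ does not depend on $\epsilon$. Subtract this from
(\ref{quadineq}), with $\epsilon$ small. The product $m|a|\,\|e\|$ is at
most a small multiple of $r|a|^2$ plus a multiple of $(m^2/r)\|e\|^2$, and
$m\le m^2/r$. We obtain (\ref{key}) with $Q(h)=\int h^2d\xi$ and
\[
Vh=c_2(\sqrt r\,a,\sqrt m\,b),\qquad Rh=C_2\frac m{\sqrt r}\,e .
\]

\emph{Step 4: applying Lemma \ref{core}.} For complex $u=(u_\beta,u_\gamma)$
with $|u|<1$, put
\[
h(u)=\eta(\cdot,\beta^0+tu_\beta,\gamma^0+t\tau u_\gamma)-\eta(\cdot,\theta^0).
\]
As $\eta$ is affine in $\beta$,
\[
h(u)=tu_\beta^Tf_\beta(\cdot,\theta^0)
+t\tau u_\gamma^Tf_\gamma(\cdot,\beta^0+tu_\beta,\gamma^0)+O(t^2\tau^2).
\]
By (A2), the components of $f_\gamma(\cdot,\beta^0+tu_\beta,\gamma^0)$ lie
in the complexification of $T$. They differ from those of
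$f_\gamma(\cdot,\theta^0)$ by $O(t)$. Hence
\[
(a,b)=(tu_\beta,t\tau u_\gamma)+O(t^2\tau),\qquad\|e\|=O(t^2\tau^2).
\]
Put $\rho=c_2t\sqrt r$. Since $m\tau^2=r$, both $|Vh(u)-\rho u|$ and
$|Rh(u)|$ are at most $Ct^2\sqrt r$. Thus (\ref{small}) holds for a small
constant $t$. By (\ref{good}), the true parameter corresponds to a real $u$
with $|u|\le\epsilon_0$. Lemma \ref{core} produces the data of $\xi$ with a
further conditional error of at most $Ce^{-cr}$. Averaging over the
conditioning completes the proof.
\end{proof}

Yang (2010) pointed out that his condition can fail, and that auxiliary
functions may then be introduced. For analytic models this can always be
done locally, which gives the following result.

\begin{Theorem}\label{general}
Assume (A1), and let $\Theta\subset O$ be compact. Suppose that
$\theta\mapsto\eta(\cdot,\theta)$ is one-to-one on $\Theta$. Suppose also
that $f^TNf$ is not constant in $x$ whenever $\theta\in\Theta$ and $N\ne0$
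is positive semidefinite. Then there are $s_0,C,c>0$ such that, for all
$n,r\ge1$, every exact design with $n$ runs is reproduced within $Ce^{-cr}$
on $\Theta$ by a two-stage design with at most $n+r$ runs and at most $s_0$
support points.
\end{Theorem}

\begin{proof}
We may assume that $r$ is large. Fix $\theta^0\in\Theta$, and let $W$ be the
span of $1$ and the entries of $ff^T$. The symmetric matrices $N$ for which
$f^TNf$ is constant form a subspace that meets the positive semidefinite
cone only at $0$. So some positive definite $D_0$ is orthogonal to this
subspace. It follows that $\ell(1)=0$ and
$\ell(f^TNf)=\operatorname{tr}(ND_0)$ define a linear functional on $W$.

Fix $x_0\in[A,B]$. By analyticity, for some $k$ the derivatives of orders
$0,\ldots,k-1$ at $x_0$ determine an element of $W$. Adjoin polynomials to
get a space $W'$ of dimension $k$ with the same property, and extend $\ell$
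to $W'$. Put
\[
\Omega=(x-x_0)^k/k!,\qquad U=\{w-\ell(w)\Omega:w\in W'\}.
\]
The space $U$ contains $1$, and its Wronskian is nonzero at $x_0$. With
$\varsigma=1$ we have $\cL\Omega(x_0)=1$ and $\cL(ff^T)=D_0\,\cL\Omega$.
Hence (A3) holds at $\theta^0$, with $p_0=0$, on a small interval around
$x_0$.

Cover $[A,B]$ by finitely many such intervals, and assign each run of the
given design to one of them. Apply Theorem \ref{one} on each interval,
sharing $\lfloor r/2\rfloor$ extra runs equally. This gives a one-stage
design with a bounded number of points and error $Ce^{-cr}$ on a ball around
$\theta^0$.

Finitely many of these balls cover $\Theta$. Choose $d>0$ so that the
$d$-neighborhood in $\Theta$ of any point lies in one of them. By
compactness, there are finitely many design points at which the mean vectors
of any $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\ge d$ are a fixed
distance apart. Spend the other extra runs equally on these points as a
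first stage. The least squares estimate is within $d$ of $\theta$ with
probability at least $1-Ce^{-cr}$, and it selects the ball to be used in the
second stage.
\end{proof}

\subsection{Lower bounds}

We call a sequential design \emph{$(s,\epsilon,n)$-sparse} if it always has
at most $(1+\epsilon)n$ runs, and all but $\epsilon n$ of them are at $s$
points or fewer. These points may be random. In the next theorem, $s$ is any
positive integer, and the Emax model is
$\eta=\theta_0+\theta_1x/(x+\theta_2)$ with $\theta_1,\theta_2>0$ and $A>0$.

\begin{Theorem}\label{lower}
\leavevmode
\begin{itemize}
\item[(a)] Assume (A1). Suppose that, at an interior point of
$\Theta\subset O$, some probability measure is not Loewner dominated by any
probability measure with at most $s$ points. Then there is $\epsilon>0$ such
that, for all large $n$, some design with $n$ runs is not reproduced within
$\epsilon$ on $\Theta$ by any $(s,\epsilon,n)$-sparse design.
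\item[(b)] In the Emax model, let $\Theta$ have nonempty interior. There is
$\epsilon>0$ such that, for all large $n$, the equispaced design with $n$
runs is not reproduced within $\epsilon$ on $\Theta$ by any one-stage design
with at most $s$ points and at most $(1+\epsilon)n$ runs.
\item[(c)] In the Emax model, let $\Theta=[-M,M]\times\Theta'$, where
$\Theta'\subset(0,\infty)^2$ is a nondegenerate compact rectangle and $M$ is
large enough, depending on $s$, $\Theta'$ and $[A,B]$. There is $C>0$ such
that, for all large $r$, some design with $n=n(r)$ runs is not reproduced
within $e^{-Cr}$ on $\Theta$ by any sequential design with at most $s$
points and at most $n+r$ runs.
\end{itemize}
\end{Theorem}

The proof is in the Appendix. Since $\alpha$ is arbitrary in Theorem
\ref{two}, part (a) shows that its conclusion implies the local de la Garza
phenomenon at every interior parameter value. Part (c), together with
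Theorem \ref{three} below, shows that for the Emax model on such a set the
number of extra runs needed for accuracy $\delta$, in the worst case over
all $n$ and all designs, has exact order $\log(1/\delta)$.

\section{Applications}

The construction of Yang (2010) typically improves one diagonal entry of the
information matrix and leaves the others unchanged. Assumption (A3) asks for
an improvement in every $\gamma$-direction. A small tilt of the Chebyshev
system often achieves this without adding a support point.

\begin{Lemma}\label{tilt}
Let $g(x,\gamma)$ be a smooth basis of $T$ whose first $p_0$ components span
the same space as those of $f_\beta$. Suppose that every entry of $gg^T$ is
one of $\Psi_0=1,\Psi_1,\ldots,\Psi_k$, where $\Psi_0,\ldots,\Psi_{k-1}$
form an extended Chebyshev system and $\cL\Psi_k>0$. Let $J$ be the set of
indices of the functions in the last $p-p_0$ diagonal positions. Suppose
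that $k\in J$, that $0\notin J$, and that no $\Psi_l$ with $l\in J$ occurs
outside these positions. Then (A3) holds, with the same $k$ and $\varsigma$,
on every relatively compact open subset of $O$.
\end{Lemma}

\begin{proof}
For $l\in J\setminus\{k\}$, replace $\Psi_l$ by $\Psi_l-\epsilon\Psi_k$. For
small $\epsilon>0$ the new system is still an extended Chebyshev system, and
its operator satisfies $\tilde\cL\Psi_k>0$. For these $l$ we have
$\tilde\cL\Psi_l=\epsilon\tilde\cL\Psi_k$, while $\tilde\cL\Psi_l=0$ for
$l\notin J$. So $h\mapsto\tilde\cL(h^2)(x)$ is a nonnegative quadratic form
on $T$ whose null space is spanned by $f_\beta$. This is (A3).
\end{proof}

To check the hypotheses we may change the variable, and we may multiply all
the functions by one positive function. These operations preserve the
Chebyshev property and the nonvanishing of $\cL\Psi_k$. For even $k$ they
also preserve the sign $\varsigma$. We recall that the solutions of a
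constant coefficient equation with real characteristic roots form an
extended Chebyshev system. Apart from the Michaelis--Menten model, the bases
used below are those of Yang (2010, Section 4) and Yang and Stufken (2012,
Section 4).

\subsection{Models with two or three parameters}

Let $[A,B]\subset(0,\infty)$. In the following table all parameters are
positive, except that an additive intercept may be any real number. We write
$z=\log w$ and $u=1/(1+w)$.

\begin{center}\small
\begin{tabular}{lllccc}
\hline
Model & $\eta$ & $w$ & $g^T$ & $p_0$ & $k$\\ \hline
Michaelis--Menten & $\theta_1x/(x+\theta_2)$ & $x/(x+\theta_2)$ & $(w,w^2)$ & 0 & 3\\
Emax & $\theta_0+\theta_1x/(x+\theta_2)$ & $1/(x+\theta_2)$ & $(1,w,w^2)$ & 2 & 4\\
Exponential & $\theta_0+\theta_1e^{\pm x/\theta_2}$ & $e^{\pm x/\theta_2}$ & $(1,w,wz)$ & 2 & 5\\
Log-linear & $\theta_0+\theta_1\log(x+\theta_2)$ & $1/(x+\theta_2)$ & $(1,z,w)$ & 2 & 5\\
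Log-exponential & $\log(\theta_0+\theta_1e^{-\theta_2x})$ & $\theta_1e^{-\theta_2x}/\theta_0$ & $(1,u,uwz)$ & 1 & 5\\
Sigmoid Emax & $\theta_0x^{\theta_2}/(\theta_1+x^{\theta_2})$ & $\theta_1x^{-\theta_2}$ & $(u,u^2,u^2wz)$ & 0 & 6\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{three}
Under (\ref{model}), for each of these models and each compact set of
parameter values, the conclusion of Theorem \ref{two} holds with $s=p$ and
any $p$ distinct first-stage points. For the Michaelis--Menten and sigmoid
Emax models, the conclusion of Theorem \ref{one} also holds with $s=p$ at
every parameter value.
\end{Theorem}

\begin{proof}
When $p_0=2$, take $\beta=(\theta_0,\theta_1)$. In the log-exponential model
take $\beta=\log\theta_0$ and $\gamma=(\theta_1/\theta_0,\theta_2)$. Then
(A1) and (A2) are clear. Let $\Psi_k$ be the last diagonal entry of $gg^T$.
The conditions on $J$ in Lemma \ref{tilt} can be read from the table.

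In the variable $z$, the first five spaces $U$ have the characteristic roots
\[
(0,2,3),\quad(0,1,2,3),\quad(0,1,1,2,2),\quad(0,0,0,1,1),\quad(0,1,1,2,2),
\]
the fifth after multiplication by $(1+w)^2$. In each case the monic operator
maps $\Psi_k$ to a nonzero multiple of an exponential. For the Emax model it
gives $24e^{4z}$, so $\varsigma=1$.

For the sigmoid Emax model, multiply by $(1+w)^4$. Then $\Psi_6$ becomes
$z^2e^{2z}$, and $U$ is spanned by $e^{4z}+4e^{3z}$ and the null space of
$L_5=\partial_z(\partial_z-1)^2(\partial_z-2)^2$. The function
$\psi=L_5(e^{4z}+4e^{3z})=144e^{4z}+48e^{3z}$ is positive, so $U$ has the
Chebyshev property. Its monic operator is $(\partial_z-\psi'/\psi)L_5$,
which maps $\Psi_6$ to $4e^{2z}(2-\psi'/\psi)<0$. So $\varsigma=-1$. In all
six cases (\ref{s}) gives $s=p$.

For (A4), it suffices that the difference of two distinct mean functions,
and any nonzero element of $T$, have at most $p-1$ zeros. For the first two
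models, clear the denominators. For the third, use the bound on the zeros of
exponential polynomials. For the fourth, differentiate once and clear the
denominators. The last two reduce to the third, since $e^\eta$ and $1/\eta$
are exponential models in $x$ and $\log x$, respectively.
\end{proof}

\begin{Remark}
For the Emax model, the second stage is supported on $A$, $B$ and one
interior dose. If the first stage uses $A$, $B$ and the midpoint, the whole
experiment has at most four doses. The three-parameter logistic model is
also covered, being the sigmoid Emax model in a logarithmic variable.
\end{Remark}

\subsection{Models with four parameters}

Let $[A,B]$ be any compact interval, and consider
\begin{align}
\eta&=\theta_0+\theta_1/(1+e^{\theta_2+\theta_3x}),
&&\theta_1,\theta_3\text{ nonzero, of given signs},\label{fourpl}\\
\eta&=\theta_0+\theta_1e^{-\theta_2x}+\theta_3x,
&&\theta_1,\theta_2>0,\label{linexp}\\
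\eta&=\theta_0e^{-\theta_2x}+\theta_1e^{-\theta_3x},
&&\theta_0,\theta_1,\theta_2>0,\quad1<\theta_3/\theta_2<31+\sqrt{960}.
\label{biexp}
\end{align}
Model (\ref{fourpl}) is the four-parameter logistic model, and the Emax-PK1
model is a reparametrization of it. Model (\ref{linexp}) is the LINEXP
model. The range in (\ref{biexp}) is the one found by Yang and Stufken
(2012) for Loewner domination.

\begin{Theorem}\label{four}
Under (\ref{model}), for each of the models (\ref{fourpl})--(\ref{biexp})
and each compact set of parameter values, the conclusion of Theorem
\ref{two} holds with $s=4$ and any four distinct first-stage points.
\end{Theorem}

\begin{proof}
Take $\beta=(\theta_0,\theta_1)$. Again (A1) and (A2) are clear.

For (\ref{fourpl}), let $z=\theta_2+\theta_3x$, $w=e^z$, $u=1/(1+w)$ and
$g^T=(1,u,u^2,u^2wz)$. After multiplication by $(1+w)^4$, the space $U$ has
the roots $(0,1,1,2,2,3,3,4)$, and the monic operator maps
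$\Psi_8=z^2e^{2z}$ to $-8e^{2z}$. Lemma \ref{tilt} applies with $k=8$ and
$\varsigma=-1$.

If two mean functions agree at four points, their derivatives agree at
three. There $\cosh(z/2)=\kappa\cosh(z'/2)$ for a constant $\kappa>0$, where
$z'=\theta_2'+\theta_3'x$. The coefficients of this exponential sum have at
most two changes of sign. By Descartes' rule it vanishes identically, and
the parameters coincide. The derivative of an element of $T$ is a nonzero
multiple of $u^2w\{a_0+(a_1+a_2z)\tanh(z/2)\}$. Unless it is zero, it has at
most two zeros. This is clear if $a_0=0$, and otherwise it holds because a
line meets the graph of $\coth$ at most twice. Thus (A4) holds.

For the other two models, (A3) holds without a tilt. In (\ref{linexp}), let
$z=-\theta_2x$ and $g^T=(1,e^z,z,ze^z)$, and take the roots $(0,0,1,1,2,2)$.
The lower block of $\cL(gg^T)$ has diagonal entries $8$ and $8e^{2z}$ and
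off-diagonal entry $2e^z$. So $k=6$ and $\varsigma=1$.

In (\ref{biexp}), let
$g^T=(e^{-\theta_2x},e^{-\theta_3x},xe^{-\theta_2x},xe^{-\theta_3x})$. Take
the simple root $0$ and the double roots $-2\theta_2$, $-\theta_2-\theta_3$
and $-2\theta_3$, so that $k=7$. With $\varsigma=-1$, the lower block is
congruent to
\[
\begin{pmatrix}8\theta_2&\theta_2+\theta_3\\
\theta_2+\theta_3&8\theta_3\end{pmatrix},
\]
which is positive definite on the stated range. In both models (A4) follows
from the bound on the zeros of exponential polynomials.
\end{proof}

\subsection{Models with any number of parameters}

Theorem \ref{general} applies to every sum of exponentials
$\sum_{l=1}^La_le^{-\lambda_lx}$, on compact sets where $a_l\ne0$ and
$0<\lambda_1<\cdots<\lambda_L$. Indeed, $f^TNf$ is analytic on $\R$ and
tends to zero as $x\to\infty$. If it is constant on $[A,B]$, it is zero. For
positive semidefinite $N$ this forces $N=0$, because the components of $f$
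are linearly independent.

\section{Discussion}

Complete class theorems for nonlinear models have mainly served to shorten
the search for a locally optimal design. The results above give them a
direct statistical meaning. For the models of Sections 4.1 and 4.2, two
stages of $p$ points each can stand in for any fixed design, for all
inferential purposes at once and without a guess of the parameter. The
number of extra runs depends on the required accuracy but not on the size of
the experiment.

Some limits should be kept in mind. The constants depend on the model, the
error variance and the parameter set, and we have not tried to make them
small. As in de la Garza's own theorem, the model is assumed to be correct,
so the reproduced data cannot be used to test its fit. The number $s_0$ in
Theorem \ref{general} is not claimed to be minimal.

Normal errors of known variance are essential to our method, since they let
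us cancel the common part of two designs exactly. The Poisson example of
Yang (2010) is therefore not covered. Whether the same bound holds for
binary or Poisson responses, or for an unknown variance, remains open.

\section{Appendix}

Section 6.1 collects three probabilistic propositions. Lemma \ref{core} is
proved in Section 6.2 and Theorem \ref{lower} in Section 6.3. We write
$\varphi_v$ for the density of $N(0,vI)$.

\subsection{Some useful propositions}

We use two facts from Nacu and Peres (2005). First, let $\psi$ be real
analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. Then
a coin with success probability $\psi(q)$ can be simulated exactly from a
coin with unknown success probability $q\in I$, and the number of tosses has
an exponential tail, uniformly in $q$ (their Theorem 2 and Proposition 21).
Second, a sum of i.i.d.\ nonnegative variables with exponential tails, over
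a number of terms that has an exponential tail, again has an exponential
tail (their Proposition 12). The number of terms need not be independent of
the terms, and their proof gives constants that depend only on the two given
tail bounds.

\begin{Proposition}\label{factory}
There are $\rho_0\in(0,1/4)$ and an integer $C_0$, depending only on $p$,
with the following property. Let $F:\{w\in\C^p:|w|<1/4\}\to\C^N$ be
holomorphic and real for real $w$, with $|F|\le1$. For every integer
$j\ge1$, a sample of size $C_0j$ from $N(w,I_p)$ reproduces a sample of size
$j$ from $N(F(w),I_N)$ within $e^{-j}$ on $\{w\in\R^p:|w|\le\rho_0\}$.
\end{Proposition}

\begin{proof}
Let $\rho_0=1/(64\sqrt p)$ and $v=w/(2\rho_0)$, so that $|v_i|\le1/2$. The
$i$th coordinate of an observation is positive with probability
$q=\Phi(w_i)$, and $(1+v_i)/2\in[1/4,3/4]$ is an analytic function of $q$.
By the first fact, we can generate a vector of $p$ random signs with means
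$v_1,\ldots,v_p$, at a cost with an exponential tail. For a multi-index
$\alpha$, we obtain a sign with mean $v^\alpha$ as a product, using
$|\alpha|$ independent such vectors.

The log likelihood ratio of $N(F(w),I)$ to $N(0,I)$ is
\[
y^TF-\tfrac12F^TF=\sum_\alpha c_\alpha(y)v^\alpha,\qquad
c_\alpha(y)=y^TF_\alpha+d_\alpha .
\]
Cauchy's estimate on the polydisc $|v_i|\le4$ gives
$|F_\alpha|,|d_\alpha|\le4^{-|\alpha|}$. Put $S_1=\sum|c_\alpha|$ and
$S_2=\sum2^{|\alpha|}|c_\alpha|$. Since $\sum2^{-|\alpha|}=2^p$, Jensen's
inequality gives
\begin{equation}
\int e^{3S_2(y)}\varphi_1(y)\,dy\le K_p:=\mathrm E\exp\{3\cdot2^p(|Z|+1)\},
\label{moment}
\end{equation}
where $Z$ is a standard normal scalar. This bound does not depend on $N$.

We now use rejection sampling with a Poisson acceptance test, a device of
Beskos, Papaspiliopoulos, and Roberts (2006). Draw $y$ from the density
proportional to $e^{S_1}\varphi_1$. Draw independent Poisson variables
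$K_\alpha$ with means $2|c_\alpha(y)|$. For each $\alpha$, generate
$K_\alpha$ independent signs with mean $v^\alpha$. Accept $y$ if each of
these signs agrees with the sign of its $c_\alpha(y)$, and otherwise start
again. Given $y$, the probability of acceptance is
\[
\prod_\alpha\exp\{-|c_\alpha(y)|+c_\alpha(y)v^\alpha\}
=\exp\{y^TF-\tfrac12F^TF-S_1(y)\}.
\]
So the accepted value has exactly the law $N(F(w),I)$. By (\ref{moment}),
each trial succeeds with probability at least $1/K_p$.

A trial uses $K=\sum|\alpha|K_\alpha$ sign vectors. We have
$\mathrm E(2^K\mid y)\le e^{2S_2(y)}$, so $\mathrm E\,2^K\le K_p$. Apply the
second fact twice. The number $M$ of observations used for one accepted
value then satisfies $\mathrm Ee^{tM}\le e$, for some $t>0$ that depends
only on $p$. If $C_0\ge2/t$, the probability that $j$ independent
repetitions need more than $C_0j$ observations is at most $e^{-j}$. In that
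event we return arbitrary values.
\end{proof}

The next proposition removes a polynomial weight from a normal density. We
find a signed kernel that does this exactly, and keep its positive part.
Lou, Bresler, and Pananjady (2024) use this general method for other models.

\begin{Proposition}\label{hermite}
Let $w$ be a polynomial on $\R^d$ of degree at most $p$, with coefficients
bounded by $K$. Suppose that $w\ge1/K$ on a measurable set
$\mathcal D\subset\{|x|\le K\}$, and let $0<r\le m/2$. Then one observation
from the density proportional to $1_{\mathcal D}(x)w(x)\varphi_{1/m}(x-a)$
reproduces $N(a,I/(m-r))$ within $Ce^{-cr}$, on the set of all $a$ whose
$1/K$-neighborhood lies in $\mathcal D$. The constants depend only on $d$,
$p$ and $K$.
\end{Proposition}

\begin{proof}
We may assume that $r$ is large. Put $v=1/m$ and $t=1/(m-r)-1/m$, so that
$v/\sqrt t\le r^{-1/2}$. Define
\[
L_w(x,y)=\sum_\alpha\frac{v^{|\alpha|}}{\alpha!}\,\partial^\alpha w(x)\,
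(\partial^\alpha\varphi_t)(y-x).
\]
Then $\int L_w(x,y)\,dy=w(x)$, and
\begin{equation}
\int\varphi_v(x-a)L_w(x,y)\,dx
=\varphi_{v+t}(y-a)\int w(x)\varphi_v(x-a)\,dx. \label{ident}
\end{equation}
To see this, replace $w$ by $e^{\omega^Tx}$. Then
$L_w=e^{\omega^Tx}\varphi_t(y-x+v\omega)$, and (\ref{ident}) follows by
completing the square. Differentiation in $\omega$ at $0$ gives
(\ref{ident}) for polynomials.

For $x\in\mathcal D$ and $\zeta=(y-x)/\sqrt t$,
\[
\Big|\frac{L_w(x,y)}{w(x)\varphi_t(y-x)}-1\Big|
\le C\sum_{i=1}^p\Big(\frac{1+|\zeta|}{\sqrt r}\Big)^i .
\]
Thus $L_w(x,\cdot)/w(x)$ has integral one, it is positive for
$|\zeta|\le c\sqrt r$, and its negative part has mass at most $Ce^{-cr}$.
Take its normalized positive part as the Markov kernel. This changes it by
at most $Ce^{-cr}$ in $L^1(dy)$.

Finally, $\int|L_w(x,y)|\,dy\le C(1+|x|)^p$. So restricting the
$x$-integrals in (\ref{ident}) to $\mathcal D$ changes each side by at most
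$Ce^{-cm}$ in $L^1(dy)$. Dividing by
$\int_{\mathcal D}w(x)\varphi_v(x-a)\,dx\ge c$ gives the conclusion.
\end{proof}

The last proposition is a standard change of measure.

\begin{Proposition}\label{change}
For $\kappa,q\in(0,1)$ and $K>0$ there is $d_0$ with the following property.
Let a sequential design with at most $N$ runs reproduce an exact design
$\xi$ within $\delta$ on $\{\theta,\theta'\}$, and let $\nu$ be the random
counting measure of its runs. Put
$\Delta=\eta(\cdot,\theta')-\eta(\cdot,\theta)$ and $d^2=\int\Delta^2d\xi$.
If
\[
d\ge d_0,\qquad N\|\Delta\|_\infty^2\le Kd^2,\qquad
\mathrm P_\theta\Big\{\int\Delta^2d\nu\le(1-\kappa)d^2\Big\}\ge q,
\]
then $\delta\ge e^{-d^2/2}$.
\end{Proposition}

\begin{proof}
We may assume that $\delta\le q/4$. Put $t^2=8/q$. Let $\mathcal B$ be the
set of data from $\xi$ whose log likelihood ratio of $\theta'$ to $\theta$
is at most $-d^2/2+td$. Its probability is at least $1-q/8$ under $\theta$,
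and at most $e^{-d^2/2+td}$ under $\theta'$.

For the sequential design, the log likelihood ratio is
$M-\frac12\int\Delta^2d\nu$. Under $\theta$, the variable $M$ is the final
value of a martingale with mean zero and variance at most $Kd^2$. So, with
$\mathrm P_\theta$-probability at least $q/2$, the reproduced data lie in
$\mathcal B$ and this log likelihood ratio is at least
$-(1-\kappa)d^2/2-t\sqrt K d$. Computing the probability of this event under
$\theta'$, we get
\[
\delta+e^{-d^2/2+td}\ge\frac q2\,e^{-(1-\kappa)d^2/2-t\sqrt Kd}.
\]
For large $d$ the conclusion follows.
\end{proof}

\subsection{Proof of Lemma \ref{core}}

Choose $\epsilon_0$ so that $3\epsilon_0\le\rho_0$ and
$8C_0\epsilon_0^2\le1$. Write $Q'(h)=|Sh|^2$. By (\ref{key}),
$|Vh|^2\le|Sh|^2+|Rh|^2$. Hence $V=M_1S+M_2R$ with $\|M_1\|,\|M_2\|\le1$.
Put
\[
V_1=M_1S=V-M_2R,\qquad Q_0(h)=Q'(h)-\tfrac12|V_1h|^2 .
\]
Then $Q_0\ge0$. Since $\frac12|V_1h|^2\le|Vh|^2+|Rh|^2$, inequality
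(\ref{key}) also gives
\[
Q(h)\le Q_0(h)+2|Rh|^2 .
\]
We can therefore split $\cE(Q')$ into independent copies of $\cE(Q_0)$ and
$\cE(\frac12|V_1\cdot|^2)$, and it suffices to reproduce $\cE(2|R\cdot|^2)$
from the latter.

Let $\chi(u)=V_1h(u)/\rho$. By (\ref{small}), $|\chi(u)-u|\le2\epsilon_0$ on
the complex unit ball. By Cauchy's estimate, $\|\chi'(u)-I\|\le4\epsilon_0$
for $|u|\le1/2$. So, for $|w|<1/4$, the map $u\mapsto w+u-\chi(u)$ is a
contraction of the ball $|u|\le1/2$. Its fixed point $u(w)$ solves
$\chi(u)=w$, is holomorphic in $w$, and is real for real $w$. The function
\[
F(w)=Rh(u(w))/(\epsilon_0\rho)
\]
satisfies the hypotheses of Proposition \ref{factory}. If $u$ is real and
$|u|\le\epsilon_0$, then $w=\chi(u)$ satisfies $|w|\le\rho_0$ and $u(w)=u$.

Let $j=\lfloor\rho^2/(2C_0)\rfloor$ and $c_0=1/(2C_0)$. If $j=0$, the
asserted bound exceeds one. Otherwise
$j\ge\rho^2/(4C_0)\ge2\epsilon_0^2\rho^2$. The experiment
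$\cE(\frac12|V_1\cdot|^2)$ observes $N(w,2I/\rho^2)$, and so it yields a
sample of size $C_0j$ from $N(w,I)$. By Proposition \ref{factory}, we obtain
a sample of size $j$ from $N(F(w),I)$, with error at most
$e^{-j}\le e^{1-c_0\rho^2}$. This sample corresponds to the form
$j|Rh|^2/(\epsilon_0\rho)^2\ge2|Rh|^2$. The lemma follows. \qed

\subsection{Proof of Theorem \ref{lower}}

The three parts share a compactness argument. Let $\bar\xi$ be a probability
measure, and let $\xi_n$ be exact designs with $n$ runs such that
$\xi_n/n\to\bar\xi$ weakly. Let $\mathcal G$ be a family of continuous
functions. Suppose that
\begin{equation}
\begin{gathered}
\text{every probability measure $\nu$ with at most $s$ points}\\
\text{satisfies }\int g^2d\nu<\int g^2d\bar\xi\text{ for some }g\in\mathcal G.
\end{gathered}\label{cover}
\end{equation}
These measures $\nu$ form a weakly compact set. So there are $\kappa>0$ and
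$g_1,\ldots,g_J\in\mathcal G$, each with $\int g_j^2d\bar\xi>0$, such that
every such $\nu$ satisfies $\int g_j^2d\nu<(1-3\kappa)\int g_j^2d\bar\xi$
for some $j$. If $\epsilon$ is small, the counting measure $\nu$ of an
$(s,\epsilon,n)$-sparse design therefore always satisfies
\begin{equation}
\int g_j^2d\nu\le(1-2\kappa)\,n\int g_j^2d\bar\xi \label{short}
\end{equation}
for some $j$. Under any given parameter value, one index $j$ does so with
probability at least $1/J$.

(a) Let $\theta$ be the interior point and $\bar\xi$ the undominated
measure. Then (\ref{cover}) holds for
$\mathcal G=\{v^Tf(\cdot,\theta):v\in\R^p\}$. Write $g_j=v_j^Tf$ and take
$\theta'=\theta+tv_j/\sqrt n$. As $n\to\infty$, we have
$\sqrt n\,\Delta\to tg_j$ uniformly and $d^2\to t^2\int g_j^2d\bar\xi$. Fix
$t$ large. By (\ref{short}), Proposition \ref{change} applies for all large
$n$, with $q=1/J$ and with $K$ independent of $t$. It bounds the error below
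by a positive constant, and we decrease $\epsilon$ accordingly.

For the Emax model, take $\bar\xi=\lambda$ and let $\xi_n$ be equispaced. If
a probability measure $\nu$ satisfies
$\int(a+g)^2d\nu\ge\int(a+g)^2d\lambda$ for all real $a$, then
$\int g\,d\nu=\int g\,d\lambda$. If this equality holds for
$g=x/(x+\theta_2)$ and all $\theta_2$ in an interval, the Stieltjes
transforms of $\nu$ and $\lambda$ agree. Then $\nu=\lambda$, which is
impossible when $\nu$ has finite support.

(b) By this observation, (\ref{cover}) holds for the family of all
$v^Tf(\cdot,\theta)$ with $v\in\R^3$ and $\theta$ interior to $\Theta$. A
one-stage design does not depend on the data, so the index $j$ in
(\ref{short}) does not depend on the parameter. We argue as in (a), at the
parameter value that belongs to $g_j$.

(c) Fix $\theta\in\{0\}\times\Theta'$, and let $\mathcal G$ consist of the
functions $\eta(\cdot,\theta')-\eta(\cdot,\theta)$ with
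$\theta'\in\R\times\Theta'$. Varying $\theta_0'$, then $\theta_1'$, and then
$\theta_2'$, we see from the same observation that (\ref{cover}) holds.
Choose $M$ so that the finitely many values $\theta'$ belonging to
$g_1,\ldots,g_J$ lie in $\Theta$. Put $n=\lceil r/\epsilon\rceil$. A
sequential design with at most $s$ points and $n+r$ runs is then
$(s,\epsilon,n)$-sparse. For large $r$, Proposition \ref{change} applies
with $\Delta=g_j$ and $cn\le d^2\le Cn$. Hence the error exceeds $e^{-Cr}$
for a suitable constant $C$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Beskos, A., Papaspiliopoulos, O., and Roberts, G. O. (2006).
Retrospective exact simulation of diffusion sample paths with applications.
\emph{Bernoulli} 12, 1077--1098.
\item Coppel, W. A. (1971). \emph{Disconjugacy}. Lecture Notes in
Mathematics 220. Springer.
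\item de la Garza, A. (1954). Spacing of information in polynomial
regression. \emph{Ann. Math. Statist.} 25, 123--130.
\item Dette, H., Liu, X., and Yue, R.-X. (2020). Design admissibility and de
la Garza phenomenon in multi-factor experiments. arXiv:2003.09493.
\item Dette, H. and Melas, V. B. (2011). A note on the de la Garza
phenomenon for locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.
\item Dette, H. and Schorning, K. (2013). Complete classes of designs for
nonlinear regression models and principal representations of moment spaces.
\emph{Ann. Statist.} 41, 1260--1267.
\item Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal
experiments. \emph{Ann. Statist.} 2, 367--373.
\item Helgeland, J. (1982). Additional observations and statistical
information in the case of 1-parameter exponential distributions.
\emph{Z. Wahrsch. Verw. Gebiete} 59, 77--100.
\item Hu, L., Yang, M., and Stufken, J. (2015). Saturated locally optimal
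designs under differentiable optimality criteria. \emph{Ann. Statist.} 43,
30--56.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With
Applications in Analysis and Statistics}. Wiley.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision
Theory}. Springer.
\item Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally
efficient reductions between some statistical models. arXiv:2402.07717.
\item Mammen, E. (1986). The statistical information contained in additional
observations. \emph{Ann. Statist.} 14, 665--678.
\item Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell
dominance in large samples to R\'enyi divergences and back again.
\emph{Econometrica} 89, 475--506.
\item Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from
old. \emph{Ann. Appl. Probab.} 15, 93--115.
\item P\'olya, G. (1922). On the mean-value theorem corresponding to a given
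linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.} 24,
312--324.
\item Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}.
Cambridge University Press.
\item Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.}
38, 2499--2524.
\item Yang, M. and Stufken, J. (2009). Support points of locally optimal
designs for nonlinear models with two parameters. \emph{Ann. Statist.} 37,
518--541.
\item Yang, M. and Stufken, J. (2012). Identifying locally optimal designs
for nonlinear models: A simple extension with profound consequences.
\emph{Ann. Statist.} 40, 1665--1681.
\end{list}

\end{document}
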